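\documentclass[a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cost}{\mathsf{C}}
\newcommand{\bcost}{\underline{\mathsf{C}}}
\newcommand{\brank}{\underline{\mathsf{R}}}
\newcommand{\Sym}{\mathcal{S}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{algo}{Algorithm}
\numberwithin{equation}{section}

\title{Fast Fourier transforms on planar graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
After preprocessing, the Fourier transform on every weighted planar graph with $n$ vertices can be applied to any prescribed accuracy with $O(n^{1.458})$ arithmetic operations. This number does not depend on the accuracy, the weights, or the gaps in the spectrum. The exponent is $2-4/(\omega+5)+\varepsilon$, where $\omega$ is the exponent of matrix multiplication, and the result extends to all proper minor-closed classes and to Hodge Laplacians on surfaces. Conversely, the exponent is at least $\omega/2$ for almost all weights on the square grid. Hence every improvement on the exponent $3/2$ yields subcubic matrix multiplication, and a nearly linear graph Fourier transform would imply $\omega=2$.
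\end{abstract}

\section{Introduction}

Expanding a signal on $n$ vertices in an eigenbasis of the graph Laplacian takes of order $n^2$ operations if the basis is stored as a dense matrix. Faster algorithms are available for graphs with symmetries \cite{LuOr}, for distance transitive graphs, and for weighted paths \cite{DHR,GuEi}. On irregular graphs one usually resorts to short products of Givens rotations, whose accuracy depends on their length \cite{LGT,RuRo}. Whether such graphs have a counterpart of the FFT is the question raised in \cite{LGT}. The basic test cases are two-dimensional: images with variable edge weights, surface meshes, and planar networks. Here the natural approaches stop at the exponent $3/2$. For instance, divide and conquer along separators ends with a Cauchy-like matrix of displacement rank about $\sqrt n$.

The aim of this note is to pass this exponent and to show what passing it requires. Let $\omega$ be the exponent of matrix multiplication and put
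\[
 \kappa=2-\frac{4}{\omega+5}.
\]
We have $\kappa<1.458$ by \cite{ADV}, and the recent bound $\omega\le 9/4$ of \cite{OAI} gives $\kappa\le 42/29<1.449$. Our first result (Theorem \ref{thm:planar}) states that every weighted planar graph has an orthonormal eigenbasis which can be applied to arbitrary accuracy with $O(n^{\kappa+\varepsilon})$ operations. For generic weights on a square grid whose side is a power of two, the algorithm is exact (Theorem \ref{thm:grid}). The second result (Theorem \ref{thm:lower}) states that for almost all weights on a square grid, at least $cn^{\omega/2}-n$ operations are needed. We count arithmetic operations after preprocessing and make no claim on numerical stability.

We start from the second subspace method of Emmrich, Juhnke-Kubitzke, and Kunis \cite[Sec.~3.3]{EJK}. It recovers an $s$-sparse signal from the numbers $(L^qf)(v_i)$ at several vertices, using a stacked Hankel matrix and its block Vandermonde factor. We take $s=n$. The difficulty is then to produce these numbers faster than by repeated multiplication with $L$, a sequential process which offers no use for fast matrix multiplication. We instead sweep through the graph in a spatial direction and treat all powers at once, so that each local piece of the graph acts on many vectors. This leaves a boundary value problem, which we solve by a second Hankel factorisation. The sweep needs a generic grid, and we reach all planar graphs by showing that the cost of the transform is essentially monotone under taking minors.

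Several tools are taken from earlier work. The sweep is the marching method of \cite{BaRo}, see also \cite{SaMo} for its use on block tridiagonal eigenproblems. The inversion by block Krylov and block Hankel matrices is due to Eberly, Giesbrecht, Giorgi, Storjohann, and Villard \cite{EGGSV}. The limit argument for minors follows Colin de Verdi\`ere \cite{CdV}, and the layout follows Leiserson and Valiant \cite{Le,Va}. Derivations were used to relate linear algebra to matrix multiplication in \cite{BKL}, and the exponent $\omega/2$ was recently shown to be necessary for counting planar perfect matchings \cite{CuWa}. We are not aware of an earlier exponent below $3/2$ for weighted grids, nor of a lower bound for graph Fourier transforms in terms of $\omega$.

Section 2 fixes the cost model and recalls the factorisation. Section 3 contains both bounds for grids, and Section 4 treats planar graphs and simplicial complexes.

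\section{Preliminaries}

For a graph $G$ with $n$ vertices, let $\Sym(G)$ be the space of real symmetric $n\times n$ matrices whose off-diagonal entries vanish outside the edges of $G$. It contains all weighted adjacency matrices and all weighted Laplacians, normalised or not. A \emph{Fourier matrix} of $L\in\Sym(G)$ is an orthogonal matrix $U=(u_1,\dots,u_n)$ with $L=U\Lambda U^\top$, $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The Fourier transform is $f\mapsto U^\top f$.

A \emph{linear circuit} starts from $0$ and the entries of the input. Each gate forms $\alpha x+\beta y$ from two earlier values with constants $\alpha,\beta\in\C$, and some of the values are declared outputs. Real constants would cost only a constant factor more. We write $\cost(M)$ for the least number of gates computing $f\mapsto Mf$, and $\bcost(M)$ for the least $S$ such that $M$ is a limit of matrices of cost at most $S$. Thus $\bcost(M)\le S$ means that $M$ can be applied to every accuracy with $S$ gates. We set
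\[
 \varphi(G)=\max_{L\in\Sym(G)}\ \min\{\bcost(U^\top): U\text{ is a Fourier matrix of }L\}.
\]
If the spectrum is simple, the minimum only concerns the order and the signs of the eigenvectors. We use the following standard facts, see \cite{BCS}.
\begin{enumerate}
\item Both costs are subadditive under products and do not increase when passing to a submatrix. If $M$ has $d$ rows, reversing the circuit gives $\cost(M^\top)\le2\cost(M)+d$, and likewise for $\bcost$.
\item A fixed wiring with $S$ gates computes a matrix $\Phi(c)$ which is polynomial in the constants $c\in\C^{2S}$. Its entries are sums, over directed paths, of products of constants. The set $\{M:\bcost(M)\le S\}$ is the finite union of the closures of the images of these maps, and hence is algebraic.
\item Discrete Fourier, Toeplitz, and Hankel matrices of order $d\ge2$ have cost $O(d\log d)$. Evaluating a polynomial of degree less than $d$ at $d$ fixed points has cost $O(d\log^2d)$.
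\item If $\theta>\omega$, multiplying a fixed by a variable $\ell\times\ell$ matrix has cost $O(\ell^\theta)$. The border rank $\brank(k)$ of $k\times k$ matrix multiplication satisfies $\brank(k)\ge k^\omega$ by Bini's theorem.
\end{enumerate}

The next lemma goes back to \cite{KKM}.

\begin{lemma}\label{lem:hankel}
If $H$ is an invertible block Hankel matrix with $\rho\times\rho$ blocks of size $p\times p$, then $\cost(H^{-1})=O(p^2\rho\log 2\rho)$.
\end{lemma}
\begin{proof}
Reversing the block columns gives a block Toeplitz matrix $\Theta$. With the block down shift $Z$, the matrix $\Theta-Z\Theta Z^\top$ vanishes outside its first block row and column, so its rank is at most $2p$. The two Schur complements in $\left(\begin{smallmatrix}\Theta&Z\\Z^\top&\Theta^{-1}\end{smallmatrix}\right)$ have equal rank. Hence $\Theta^{-1}-Z^\top\Theta^{-1}Z=XY^\top$, where $X$ and $Y$ have $2p$ columns, and
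\[
 \Theta^{-1}=\sum_{j=0}^{\rho-1}(Z^\top)^jXY^\top Z^j .
\]
This is the product of $((Z^\top)^jX)_j$ and the transpose of $((Z^\top)^jY)_j$. Up to permutations, each factor consists of $2p^2$ Hankel matrices of order $\rho$.
\end{proof}

\begin{example}[Several neighbourhoods]\label{ex:B}
Let $n=rt$, choose vertices $v_1,\dots,v_t$, and let $K\in\R^{n\times n}$ be given by
\[
 Kf=\big((L^qf)(v_i)\big)_{0\le q<r,\ 1\le i\le t}.
\]
Then $B=KU$ has the entries $\lambda_j^qu_j(v_i)$. Up to the scaling of its columns and the order of its rows, this is the matrix $B$ of \cite[Sec.~3.3]{EJK} for $s=n$. The matrix $H=BB^\top=KK^\top$ has the entries $(L^{q+q'})_{v_i,v_{i'}}$ and is block Hankel. Suppose that $K$ is invertible, so that $B^{-1}=B^\top H^{-1}$. Applying $B^\top$ amounts to evaluating $t$ polynomials at the eigenvalues and taking $n$ sums of length $t$. Together with Lemma \ref{lem:hankel} this yields
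\begin{equation}\label{eq:B}
 \cost(B^{-1})=O(nt\log^2n).
\end{equation}
For a weighted path we can take $t=1$. If $L$ has $O(n)$ nonzero entries, the obvious circuit for $K$ has size $O(nr)$, and $U^\top=B^{-1}K$ leads to the exponent $3/2$ at $r=t=\sqrt n$.
\end{example}

\section{Fourier transforms on weighted grids}

We first prove the lower bound. Afterwards we show how to obtain the samples of Example \ref{ex:B} with far fewer than $nr$ operations.

\subsection{Minimal cost of the transform}

The constants of a circuit may depend on the graph in an arbitrary way. The following lemma shows that this freedom does not help to multiply matrices.

\begin{lemma}\label{lem:derive}
If $\bcost(I_k\otimes W)\le S$ for all $W\in\C^{k\times k}$, then $\brank(k)\le2S$.
\end{lemma}
\begin{proof}
The matrices $I_k\otimes W$ form a linear space. By irreducibility, it lies in the closure of the image of a single map $\Phi$ from Fact 2. Each partial derivative $\partial_e\Phi$ has rank at most one, because it is the product of the path sums leaving the wire $e$ and the path sums entering it.

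Now let $W=(w_{ab})$ consist of indeterminates and let $F$ be the algebraic closure of $\C(W)$. A polynomial over $F$ that vanishes on $\Phi(F^{2S})$ is an $F$-linear combination of complex polynomials with this property, and so it vanishes at $I_k\otimes W$. Over an algebraically closed field, every point in the Zariski closure of the image of a polynomial map is the limit of the image of a formal curve, see \cite[Sec.~20.6]{BCS}. Hence there is $c\in F((\epsilon))^{2S}$ with
\[
 \Phi(c)=I_k\otimes W+O(\epsilon),
\]
where $O(\epsilon)$ has entries in $\epsilon F[[\epsilon]]$. The derivations $\partial/\partial w_{ab}$ extend to $F$, and coefficientwise to $F((\epsilon))$, where they preserve $\epsilon F[[\epsilon]]$. The chain rule gives
\[
 \sum_{e=1}^{2S}\frac{\partial c_e}{\partial w_{ab}}\,(\partial_e\Phi)(c)=I_k\otimes e_ae_b^\top+O(\epsilon),\qquad a,b\in[k].
\]
The matrices $I_k\otimes e_ae_b^\top$ are the slices of the matrix multiplication tensor, and the left-hand sides are the slices of a tensor of rank at most $2S$. The tensors of border rank at most $2S$ are defined by polynomials with rational coefficients. These polynomials vanish on the left-hand side, and setting $\epsilon=0$ proves the claim.
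\end{proof}

\begin{theorem}\label{thm:lower}
Let $m\ge7$, $n=m^2$, and $k=\lfloor(m-1)/3\rfloor$. For almost all positive edge weights on the $m\times m$ square grid, every Fourier matrix $U$ of the Laplacian satisfies
\[
 \bcost(U^\top)\ \ge\ \frac{\brank(k)-5n}{6}\ \ge\ c\,n^{\omega/2}-n
\]
with an absolute constant $c>0$.
\end{theorem}
\begin{proof}
Let $L(w)$ be the Laplacian with complex edge weights $w$, and let $S$ be the maximum of $\bcost(L(w)^{3k})$ over all $w$. By Fact 2, this maximum is attained outside a proper algebraic set, and in particular for almost all positive weights. For those, $L(w)^{3k}=U\Lambda^{3k}U^\top$ and Fact 1 give
\begin{equation}\label{eq:S}
 S\le3\,\bcost(U^\top)+2n .
\end{equation}

To bound $S$ from below, we choose particular weights on the subgrid $\{-2k,\dots,k\}\times[3k+1]$. For $b\in[k]$, the edge from $(a-1,b)$ to $(a,b)$ gets weight $1$ if $a\le0$ and a variable weight $h_{ab}$ if $a\in[k]$. For $a\in[k]$, all edges from $(a,b)$ to $(a,b+1)$ get weight $1$. All other edges get weight $0$. Consider the vertices
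\[
 x_{q,i}=(-q-i,\,i),\qquad y_{q,j}=(j,\,3k-q-j),\qquad q,i,j\in[k].
\]
One multiplication by $L(w)$ changes the coordinate sum by at most one, and the coordinate sums of $y_{q',j}$ and $x_{q,i}$ differ by $3k+q-q'$. The corresponding entry of $(-L(w))^{3k}$ therefore vanishes if $q>q'$. If $q=q'$, only monotone lattice paths contribute, and the entry equals
\[
 P_{ji}=\sum_{i=b_1\le b_2\le\dots\le b_j\le k}h_{1b_1}h_{2b_2}\cdots h_{jb_j},
\]
independently of $q$. In this submatrix, multiply the row $y_{q',j}$ by $\eta^{q'}$ and the column $x_{q,i}$ by $\eta^{-q}$. The limit for $\eta\to0$ is $I_k\otimes P$, so that $\bcost(I_k\otimes P)\le S+2k^2$.

The entry $P_{ji}$ depends only on the $h_{ab}$ with $a\le j$ and $b\ge i$, and $\partial P_{ji}/\partial h_{ji}=h_{1i}\cdots h_{j-1,i}$. The Jacobian of $h\mapsto P$ is thus triangular in a suitable order, with a generically nonzero diagonal. Consequently the matrices $P$ are Zariski dense, and by Fact 2 the bound $S+2k^2$ holds for all $W\in\C^{k\times k}$. Lemma \ref{lem:derive}, inequality \eqref{eq:S}, and $4k^2\le n$ give $\brank(k)\le6\,\bcost(U^\top)+5n$. Fact 4 completes the proof.
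\end{proof}

\begin{remark}[Polynomial filters]
The proof shows that already the filter $L^{3k}$, of degree about $\sqrt n$, is as hard as matrix multiplication. Its evaluation by repeated products takes of order $n^{3/2}$ operations. Thus any smaller exponent, for this filter or for the transform, gives a subcubic algorithm for matrix multiplication.
\end{remark}

\subsection{Marching at many frequencies}

We work on a slightly larger graph, in which paths can cross. Let $k\ge2$ be a power of two and let $Q_k$ have the $n=k^2$ vertices $(a,b)\in[k]^2$ and the edges
\[
 (a,b)\sim(a+1,b),\qquad (a,b)\sim(a,b+1),\qquad (a,b)\sim(a,b+2).
\]
We group the vertices according to $a$. Then $L\in\Sym(Q_k)$ is block tridiagonal. Its diagonal blocks $A_1,\dots,A_k$ are pentadiagonal and its off-diagonal blocks $E_1,\dots,E_{k-1}$ are diagonal. Assume that all $E_a$ are invertible, and put $E_0=E_k=I$. The system $(zI-L)\psi=f$ is equivalent to
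\begin{equation}\label{eq:march}
 \psi_{a+1}=E_a^{-1}\big((zI-A_a)\psi_a-E_{a-1}\psi_{a-1}-f_a\big),\qquad a=1,\dots,k,
\end{equation}
with $\psi_0=\psi_{k+1}=0$. Running the recursion from $\psi_0=0$ and an arbitrary $\psi_1$ gives
\[
 \psi_{k+1}=D(z)\psi_1-y_f(z),
\]
where $D$ is a $k\times k$ polynomial matrix and the polynomial vector $y_f$ depends linearly on $f$. If $z$ is not an eigenvalue of $L$, then $D(z)$ is invertible, since a kernel vector would extend to an eigenvector. In this case
\begin{equation}\label{eq:boundary}
 \big((zI-L)^{-1}f\big)_1=D(z)^{-1}y_f(z).
\end{equation}

From now on fix $\theta$ with $\omega<\theta\le3$. Implied constants may depend on $\theta$.

\begin{lemma}\label{lem:march}
Let $\ell\le k$ be a power of two and $r=\ell^2$. The block diagonal matrix $\bigoplus_{z^r=1}D(z)$ and the map $f\mapsto(y_f(z))_{z^r=1}$ both have cost $O(n\ell^{\theta-1})$.
\end{lemma}
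\begin{proof}
We identify a family of vectors indexed by the $r$-th roots of unity with a polynomial vector modulo $z^r-1$. Passing between values and coefficients costs $O(kr\log 2r)=O(n\ell^{\theta-1})$, since $\ell\le k$ and $\theta>2$. It remains to run \eqref{eq:march} on polynomials, with $f=0$ for the first map and with $\psi_1=0$ for the second.

Split the recursion into $k/\ell$ groups of $\ell$ steps. One group has the form
\[
 \begin{pmatrix}\psi_{a+\ell}\\ \psi_{a+\ell+1}\end{pmatrix}
 =\Psi(z)\begin{pmatrix}\psi_{a}\\ \psi_{a+1}\end{pmatrix}+\gamma(z),
\]
where $\Psi$ depends only on $L$ and $a$. The vector $\gamma$ results from these $\ell$ steps when they are started at zero. All polynomials in this computation have degree less than $\ell$, so it costs $O(k\ell^2)$ per group and $O(n\ell)$ in total.

Each step raises the degree by at most one and couples only coordinates $b,b'$ with $|b-b'|\le2$. Hence $\Psi$ has degree at most $\ell$ and couples only coordinates with $|b-b'|\le2\ell$. It therefore consists of at most $20k/\ell$ nonzero blocks $F(z)$ of size $\ell\times\ell$. To apply such a block to a vector $p(z)$ of degree less than $r=\ell^2$, write
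\[
 p(z)=\sum_{j=0}^{\ell-1}z^{j\ell}p_j(z),\qquad \deg p_j<\ell .
\]
The product $F\cdot(p_0,\dots,p_{\ell-1})$ of two $\ell\times\ell$ polynomial matrices has degree less than $2\ell$. We compute it by evaluation and interpolation at $2\ell$ roots of unity, which takes $2\ell$ matrix products and $O(\ell^3\log2\ell)$ further gates. Adding the shifted columns modulo $z^r-1$ gives $Fp$. The cost is $O(\ell^{\theta+1})$ for each of the $O(k^2/\ell^2)$ blocks, as claimed.
\end{proof}

\subsection{Solving the boundary problem}

Storing all matrices $D(z)^{-1}$ would require $nr$ constants and undo the saving. We therefore trade constants for repeated sweeps. The following is the factorisation of \cite[Sec.~3]{EGGSV}, carried out for many matrices simultaneously.

\begin{lemma}\label{lem:invert}
Let $M_1,\dots,M_r\in\C^{k\times k}$ be invertible with $\cost(\bigoplus_iM_i)\le S$, where $S\ge kr$. For every divisor $\rho$ of $k$,
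\[
 \cost\Big(\bigoplus_iM_i^{-1}\Big)=O\Big(\rho S+\frac{rk^2\log2\rho}{\rho}\Big).
\]
\end{lemma}
\begin{proof}
Let $p=k/\rho$ and $J=(I_p,\dots,I_p)^\top\in\R^{k\times p}$. We use \cite[Thm.~2.1 and Cor.~2.2]{EGGSV}: if the leading principal minors of $A\in\C^{k\times k}$ of orders $p,2p,\dots,k$ are nonzero, then there is an invertible diagonal matrix $\Delta$ such that, with $M=\Delta A\Delta$, both
\[
 K_1=\big(J,M^\top J,\dots,(M^\top)^{\rho-1}J\big)^\top
 \quad\text{and}\quad
 K_2=\big(J,MJ,\dots,M^{\rho-1}J\big)
\]
are invertible. By Gaussian elimination with pivoting, the assumption holds for $A=\Pi M_i$ with a suitable permutation matrix $\Pi$. The matrix $\tilde H=K_1MK_2$ is invertible and has the blocks $J^\top M^{a+b+1}J$, so it is block Hankel. Moreover,
\[
 M_i^{-1}=\Delta K_2\tilde H^{-1}K_1\Delta\Pi .
\]
Applying $K_1$ takes $\rho-1$ products with $M$ and $O(k\rho)$ further gates. The same is true for $K_2$ by Horner's rule. We perform these steps for all $i$ at the same time, so that each round costs $S+O(kr)$. By Lemma \ref{lem:hankel}, each of the $r$ matrices $\tilde H^{-1}$ costs $O(k^2\rho^{-1}\log2\rho)$.
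\end{proof}

\subsection{The transform}

\begin{theorem}\label{thm:grid}
Let $k\ge 2$ be a power of two and $n=k^2$. For all $L\in\Sym(Q_k)$ outside a proper algebraic subset, and also for the Laplacian of the $k\times k$ square grid with almost all edge weights, every Fourier matrix $U$ satisfies
\[
 \cost(U^\top)=O\big(n^{2-4/(\theta+5)}\log^2n\big).
\]
\end{theorem}
\begin{proof}
Let $\ell$ and $\rho$ be the smallest powers of two with
\[
 \ell\ge n^{2/(\theta+5)},\qquad \rho\ge\ell^{(3-\theta)/2},
\]
and put $r=\ell^2$, $t=n/r$. Then $\sqrt k\le\ell\le k$, and both $\rho$ and $t$ divide $k$. Choose the vertices $v_i=(1,(i-1)k/t+1)$, $i\in[t]$, and define $K$, $B$, and $H$ as in Example \ref{ex:B}.

We require that $K$ and all $E_a$ are invertible. To see that $\det K$ does not vanish identically, divide the square grid into $t$ strips with $k/t$ consecutive values of $b$ each. Cover the $i$-th strip by a meandering path with $r$ vertices that starts at $v_i$. For the Laplacian of the union of these paths, $L^qe_{v_i}$ is supported on the first $q+1$ vertices of the $i$-th path and is nonzero on the last of them. So $K$ is triangular up to permutations, with nonzero diagonal. Hence $\det K\cdot\prod_a\det E_a$ is a nonzero polynomial, both on $\Sym(Q_k)$ and in the edge weights of the square grid.

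Scaling $L$ affects neither this requirement nor $U$, so we may assume $\|L\|<1$. For $|z|=1$ we then have $z(zI-L)^{-1}=\sum_{j\ge0}z^{-j}L^j$, and therefore
\[
 \frac1r\sum_{z^r=1}z^{q+1}(zI-L)^{-1}=L^q(I-L^r)^{-1},\qquad 0\le q<r .
\]
All $v_i$ have first coordinate $1$. By \eqref{eq:boundary}, $t$ discrete Fourier transforms of length $r$ thus turn the vectors $D(z)^{-1}y_f(z)$ into
\[
 g=K(I-L^r)^{-1}f=B(I-\Lambda^r)^{-1}U^\top f .
\]
We obtain $U^\top f=(I-\Lambda^r)B^{-1}g$. Lemmas \ref{lem:march} and \ref{lem:invert} and the bound \eqref{eq:B} give the total cost
\[
 O\Big(\rho\,n\ell^{\theta-1}+\frac{n\ell^2\log n}{\rho}+\frac{n^2\log^2n}{\ell^2}\Big).
\]
Without the logarithms, the first two terms are $O(n\ell^{(\theta+1)/2})$, and all three are $O(n^{2-4/(\theta+5)})$.
\end{proof}

\begin{algo}[Fourier transform on a weighted grid]\mbox{}\\
\textbf{Input:} A signal $f$. The matrix $L$ is scaled to $\|L\|<1$.
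\begin{enumerate}
\item Compute $y_f(z)$ for all $z$ with $z^r=1$ by Lemma \ref{lem:march}.
\item Compute $\psi_1(z)=D(z)^{-1}y_f(z)$ for these $z$ by Lemma \ref{lem:invert}.
\item Compute $g_{q,i}=\frac1r\sum_zz^{q+1}\psi_1(z)(v_i)$ for $0\le q<r$ and $i\in[t]$.
\item Compute $c=H^{-1}g$ by Lemma \ref{lem:hankel}.
\end{enumerate}
\textbf{Output:} $\langle u_j,f\rangle=(1-\lambda_j^r)\sum_{i}u_j(v_i)\sum_qc_{q,i}\lambda_j^q$ for $j\in[n]$.
\end{algo}

\begin{remark}[Storage and stability]
The number of stored constants obeys the same bound as the number of gates. They are computed once from $L$ and its eigendecomposition, and this effort is not counted. The entries of $D(z)$ can grow exponentially in $k$, and the Hankel matrices can be badly conditioned. The theorem does not bound the bit complexity.
\end{remark}

\section{Generalisation to planar graphs and simplicial complexes}

We say that $G$ has \emph{square root separators} with constant $c\ge1$ if the following holds. The vertices of every subgraph with $\nu$ vertices can be split into a set of size at most $c\sqrt\nu$ and two sets of size at most $2\nu/3$ with no edge between the latter two. Planar graphs have this property with an absolute constant \cite{LiTa}. Graphs without a fixed minor have it with a constant depending on that minor \cite{AST}.

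\begin{theorem}\label{thm:planar}
Let $\varepsilon>0$ and let $G$ be a graph with $n$ vertices that has square root separators with constant $c$. Then every $L\in\Sym(G)$ has a Fourier matrix $U$ with
\[
 \bcost(U^\top),\ \bcost(U)=O(n^{\kappa+\varepsilon}),
\]
where the implied constant depends only on $c$ and $\varepsilon$. The same bound holds for every spectral filter $h(L)$. In particular, this applies to all weighted planar graphs.
\end{theorem}

No assumption on the degrees, the weights, or the multiplicities is needed. The proof consists of two lemmas. Recall that $G$ is a \emph{minor} of $Q$ if there are disjoint connected vertex sets $V_v$ in $Q$, called branch sets, such that $V_v$ and $V_w$ are joined by an edge whenever $v\sim w$ in $G$.

\begin{lemma}\label{lem:minor}
If $G$ has $n$ vertices and is a minor of $Q$, then $\varphi(G)\le\varphi(Q)+n$.
\end{lemma}
\begin{proof}
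Let $L\in\Sym(G)$, and let $J$ be the isometry that maps $e_v$ to $|V_v|^{-1/2}\mathbf 1_{V_v}$. Define $\tilde L\in\Sym(Q)$ as follows. Its diagonal equals $L_{vv}$ on $V_v$. For $v\sim w$, one edge between $V_v$ and $V_w$ carries the entry $\sqrt{|V_v||V_w|}\,L_{vw}$. All other entries vanish. Then $J^\top\tilde LJ=L$. Let $P\in\Sym(Q)$ be the direct sum of the Laplacians of the graphs $Q[V_v]$ and the identity on the remaining vertices, so that $\ker P=\operatorname{im}J$.

For $\tau>0$, choose a Fourier matrix $U_\tau$ of $\tilde L+\tau P$ with $\bcost(U_\tau^\top)\le\varphi(Q)$. Along a sequence $\tau\to\infty$, these matrices converge to an orthogonal matrix $U_\infty$, which obeys the same cost bound. Since $(\tilde L+\tau P)/\tau\to P$, it is a Fourier matrix of $P$. Hence $n$ of its columns span $\operatorname{im}J$. They form a matrix $JU$ with $U$ orthogonal.

Let $Ju$ be one of these columns, and let $u_\tau\to Ju$ be the corresponding eigenvectors, with eigenvalues $\mu_\tau$. Because $J^\top P=0$, we have
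\[
 J^\top\tilde Lu_\tau=\mu_\tau J^\top u_\tau .
\]
The left-hand side tends to $Lu$, and $J^\top u_\tau\to u\neq0$. So $\mu_\tau$ converges and $u$ is an eigenvector of $L$. Thus $U$ is a Fourier matrix of $L$. Finally, $U^\top=(JU)^\top J$, where the first factor is a submatrix of $U_\infty^\top$ and $\cost(J)\le n$.
\end{proof}

The next lemma is a variant of the layouts in \cite{Le,Va} that allows unbounded degrees.

\begin{lemma}\label{lem:layout}
Let $\delta>0$. A graph $G$ with $n$ vertices and square root separators with constant $c$ is a minor of $Q_k$ for a power of two $k=O_{c,\delta}(n^{1/2+\delta})$.
\end{lemma}
\begin{proof}
Let $\Gamma_s$ consist of two $s\times s$ square grids, called layers $1$ and $2$, in which corresponding vertices are joined. Mapping the vertex $(a,b)$ of layer $i$ to $(a,2b-2+i)$ embeds $\Gamma_s$ into $Q_k$ for $k\ge2s$.

Fix an integer $q\ge2$ and put $d=26cq^3$. For real $\nu\ge1$, let $s(\nu)$ be the least $s$ with the following property. For every subgraph $F$ of $G$ with at most $\nu$ vertices and every set $Z$ of at most $d\sqrt\nu$ vertices of $F$, called terminals, $F$ is a minor of $\Gamma_s$ in such a way that the branch set of each terminal meets the top row of layer $2$. We have $s(\nu)\le\nu$, since the unions of row $i$ in layer $1$ with column $i$ in layer $2$ are the branch sets of a complete graph.

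Given $F$ and $Z$, order the vertices recursively by listing first a separator and then the two parts. For every cut of this order, at most $c\sqrt\nu\sum_{j\ge0}(2/3)^{j/2}\le6c\sqrt\nu$ vertices before the cut have a neighbour after it. Cut after every $\lceil\nu/q^2\rceil$-th vertex and after every $\lceil d\sqrt\nu/q^2\rceil$-th terminal. This gives at most $2q^2$ intervals. The set $Y$ of vertices with a neighbour in a later interval has size at most $12cq^2\sqrt\nu$, and every edge lies in $F[I\cup Y]$ for some interval $I$. Put $\nu'=2\nu/q^2$. If $\nu$ exceeds a constant depending on $c$ and $q$, then
\[
 |I\cup Y|\le\nu',\qquad |(Z\cap I)\cup Y|\le\Big(\frac d{q^2}+13cq^2\Big)\sqrt\nu\le d\sqrt{\nu'} .
\]
So each $F[I\cup Y]$, with the terminals $(Z\cap I)\cup Y$, can be realised in $\Gamma_{s(\nu')}$.

Place these grids in a $2q\times2q$ array. With $w=|Y\cup Z|$, leave $w$ free columns to the left of the array and a bundle of $w$ free rows above each row of the array. Assign to every $v\in Y\cup Z$ one free column in layer $2$ and one row of each bundle in layer $1$. Their union is connected and meets the top row of layer $2$. In each small grid where $v$ is a terminal, extend its branch set from one vertex of the top row straight upwards in layer $2$, until it reaches the position of the row assigned to $v$. The resulting sets are connected. They are disjoint because the new horizontal and vertical segments lie in different layers and parallel segments do not overlap. Only vertices of $Y$ occur in several small grids, so this realises $F$. We obtain
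\[
 s(\nu)\le2q\,s(2\nu/q^2)+O_{c,q}(\sqrt\nu).
\]
Hence $s(\nu)=O_{c,q}(\nu^\alpha)$ with $\alpha=\log(2q)/\log(q^2/2)$, and $\alpha$ decreases to $1/2$ as $q\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:planar}]
Every $L\in\Sym(Q_k)$ is a limit of matrices covered by Theorem \ref{thm:grid}. A subsequence of their Fourier matrices converges to a Fourier matrix of $L$. Therefore
\[
 \varphi(Q_k)=O\big((k^2)^{2-4/(\theta+5)}\log^2k\big).
\]
Lemmas \ref{lem:minor} and \ref{lem:layout}, with $\delta$ and $\theta-\omega$ small enough, give $\varphi(G)=O(n^{\kappa+\varepsilon})$. The bounds for $U$ and for $h(L)=Uh(\Lambda)U^\top$ follow from Fact 1.
\end{proof}

The result carries over to the Hodge Laplacians $L_j=\partial_j^\top\partial_j+\partial_{j+1}\partial_{j+1}^\top$ considered in \cite[Sec.~4]{EJK}, although these need not be sparse.

\begin{corollary}
Let $\Sigma$ be a simplicial complex with $n$ faces that is embedded in a fixed closed surface. Then each $L_j$ has a Fourier matrix $U$ with $\bcost(U^\top)=O(n^{\kappa+\varepsilon})$.
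\end{corollary}
\begin{proof}
Write $L_j=N^\top N$, where $N$ is obtained by stacking $\partial_j$ and $\partial_{j+1}^\top$. The nonzero off-diagonal entries of
\[
 M_\tau=\begin{pmatrix}0&\sqrt\tau N^\top\\ \sqrt\tau N&-\tau I\end{pmatrix}
\]
lie on edges of the barycentric subdivision of $\Sigma$. This graph is embedded in the surface and so excludes a fixed minor, and Theorem \ref{thm:planar} applies to $M_\tau$. As in Lemma \ref{lem:minor}, pass to a limit of the Fourier matrices for $\tau\to\infty$. It diagonalises $\lim M_\tau/\tau=0\oplus(-I)$, so its columns of the form $(x,0)$ yield an orthonormal basis of the $j$-chains. The corresponding eigenvectors $(x_\tau,y_\tau)$ have eigenvalues $\mu_\tau=o(\tau)$. Eliminating $y_\tau$ gives $\frac{\tau}{\tau+\mu_\tau}L_jx_\tau=\mu_\tau x_\tau$, and hence $x$ is an eigenvector of $L_j$.
\end{proof}

\begin{remark}[Remaining gap]
Let $\gamma$ be the infimum of all exponents for which $\varphi(G)=O(n^\gamma)$ holds on planar graphs. Theorems \ref{thm:lower} and \ref{thm:planar} give
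\[
 \frac\omega2\ \le\ \gamma\ \le\ 2-\frac4{\omega+5}.
\]
The two sides would agree for $\omega=3$, whereas $\omega=2$ would leave the interval $[1,10/7]$. We have not determined $\gamma$. We also do not know whether the limit in Theorem \ref{thm:planar} can be avoided for all planar graphs, or whether an exponent below $3/2$ is possible on three-dimensional grids.
\end{remark}

\end{document}
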